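\documentclass[11pt,reqno]{amsart}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}

\title{Partial Bypassing on Geographic Spines with Laplace Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The 2020 Census Disclosure Avoidance System can bypass a geographic unit by giving its privacy-loss budget to its children. With Laplace noise, equal budgets, and least squares estimation, this is known to increase no variance when the unit has at most three children. This paper asks what can be achieved, with the same noise and estimator, when each query group may be bypassed separately. On any spine, when geography is crossed with $d-1$ attributes, we improve on equal budgets whenever the number of children and the attribute sizes all lie between $2$ and $d^2+d+1$. The remaining results concern $d$ regular hierarchies with one budget for each combination of levels. There, no deterministic allocation dominates equal budgets once all fanouts are at least $d^2+3d+3$. Our main result describes the whole Pareto frontier. A convex model in which budgets add linearly, rather than in squares, bounds every allocation, and a random allocation attains any point of this model within a factor $O(d^2)$ for all linear queries at once. The factor does not depend on depths or fanouts, and its order is best possible. We also determine the optimal error of such allocations, up to constant factors, for Kronecker powers of a fixed workload.
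\end{abstract}

\maketitle

\section{Introduction}

The 2020 Census Disclosure Avoidance System (DAS) takes noisy measurements on a rooted tree of geographic units, or \textit{geounits}, known as the \textit{geographic spine} \cite{abowd,spine}. In each geounit it measures several marginals of the demographic attributes, which are called \textit{query groups}. The privacy-loss budget (PLB) is therefore divided twice: among the levels of the spine, or \textit{geolevels}, and among the query groups.

Cumings-Menon et al.\ \cite{spine} improve the first division by \textit{bypassing} a geounit, that is, by moving its PLB to its children. Their Theorem 2 concerns Laplace noise and weighted least squares (WLS) estimation. It implies that, under equal budgets, bypassing a geounit with at most three children increases the variance of no linear query. The rule is the same for every choice of query groups, and it bypasses all of them together.

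However, a query group has more than one parent. The table of age by race in tracts refines the same table in counties, and it also refines the age table and the race table in tracts. One improved measurement can replace all three. This suggests the question studied here: \emph{what is the Pareto frontier when different query groups may be bypassed at different geolevels?}

\subsection{Contributions}

We treat geography and the attributes as $d$ hierarchies, and call a choice of one level from each a \textit{table}.

First, we give a partial bypassing rule that is valid on any spine (Theorem \ref{rule}). Under equal budgets it applies when the $d$ fanouts involved lie between $2$ and $d^2+d+1$. The threshold of \cite{spine} is thus the first term of the sequence $3,7,13,21,\dots$

The other results assume that the hierarchies are regular and that each table has a single budget. Theorem \ref{converse} shows that the threshold above is sharp up to an additive $O(d)$ among deterministic allocations.

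Theorem \ref{frontier} is the main result. The information supplied by several Laplace measurements is a sum of squares of their scaled budgets, which makes PLB allocation a nonconvex problem. We show that a heavy-tailed random allocation performs as if this sum of squares were the square of the sum, up to a factor $O(d^2)$, and that no allocation can outperform that model. A convex program therefore gives an $O(d^2)$ approximation to the optimal allocation for every workload. Theorem \ref{tight} shows that the gap between the optimum and this program can be of order $d^2$. Theorem \ref{powers} shows that on Kronecker powers of a fixed workload the gap is either $1$ or $\Theta(d)$, which determines the order of the optimal error.

All results concern independent continuous Laplace noise and WLS estimation, as does Theorem 2 of \cite{spine}. They do not cover the discrete Gaussian noise or the constrained post-processing of the production DAS.

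\subsection{Paper Outline}

Section \ref{prelim} provides background and describes earlier work, and Section \ref{represent} introduces table allocations. Section \ref{bypass} gives the bypassing rule and its converse. Section \ref{pareto} describes the Pareto frontier. Section \ref{metrics} reports variances for a small example.

\subsection{Notation}

For $j,t\in\mathbb{Z}^d$, we write $t\le j$ for the coordinatewise order, $t<j$ when also $t\ne j$, and $|j-t|$ for the $\ell_1$ distance. We write $y_+=\max(y,0)$. The Kronecker product is $\otimes$, the Frobenius norm is $\|\cdot\|_F$, and the pseudoinverse of $M$ is $M^+$. The letters $g$ and $g_j$ denote independent standard normal variables. In variance formulas, $0/0=0$ and $y/0=\infty$ for $y>0$.

\section{Differential Privacy}\label{prelim}

\subsection{Privacy-Loss Accounting}

Let $\bx$ be the histogram of the data over all blocks and attribute values. An \textit{allocation} $\theta$ gives a budget $\theta_r\ge0$ to each of finitely many counting queries $\bu_r$, which are vectors of zeros and ones. Its \textit{cost} is the largest entry of $\sum_r\theta_r\bu_r$. For each $r$ with $\theta_r>0$, the mechanism releases $\bu_r^\top\bx$ plus independent Laplace noise of scale $2/(\epsilon\theta_r)$.

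Replacing one record changes two cells of $\bx$ by one each. An allocation of cost at most one is therefore $\epsilon$-differentially private \cite{dmns}. The same holds for a \textit{lottery}, by which we mean an allocation of cost at most one that is drawn independently of the data and then published.

\subsection{The Matrix Mechanism}

The \textit{information matrix} of $\theta$ is $M(\theta)=\sum_r\theta_r^2\bu_r\bu_r^\top$. Omitting the constant factor $8/\epsilon^2$ throughout, the WLS estimate of $\bw^\top\bx$ has variance
$$v_\theta(\bw)=\bw^\top M(\theta)^+\bw$$
when $\bw$ is in the range of $M(\theta)$ \cite{li}. Otherwise we set $v_\theta(\bw)=\infty$. The mean squared error under a lottery is $\E\, v_\theta(\bw)$.

We say that $\theta'$ \textit{dominates} $\theta$ if it costs no more and $M(\theta')-M(\theta)$ is positive semidefinite and nonzero. In this case no variance increases and some variance decreases.

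For Gaussian noise, optimal mechanisms are known for marginals \cite{xiao} and for complete trees \cite{lps}. Less is known about allocating Laplace budgets. The problem is convex once the linear estimator is fixed \cite{cpsy}, but the WLS estimator depends on the budgets. McKenna et al.\ \cite{hdmm} optimize the WLS error over weighted marginals numerically. Qardaji et al.\ study the choice of fanout \cite{qyl} and select marginals using covering designs \cite{priview}.

The closest guarantee we know is that of Ding et al.\ \cite{ding}, who also use one measured table to serve several coarser ones. For $N$ marginals, their set cover algorithm has approximation ratio $O(\ln^2N)$ for the largest variance, in a model where each marginal is computed from a single measured table. Our guarantee is relative to the best allocation under WLS, holds for every workload, and does not grow with the depths of the hierarchies. Our lower bounds do not apply to general strategy matrices or to correlated noise \cite{ht}.

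\section{Representing Allocations on the Spine}\label{represent}

Suppose that the cells of the histogram form a product $X_1\times\dots\times X_d$. A \textit{hierarchy} on $X_i$ is a sequence of nested partitions, from $\{X_i\}$ at level $0$ to the singletons at level $L_i\ge1$. It is \textit{regular} if, at each level $l<L_i$, all classes split into the same number of classes, and this \textit{fanout} is at least two. Fanouts may differ between levels and between hierarchies.

\begin{example}
A spine is a hierarchy on the blocks. An attribute with $n\ge2$ categories is a regular hierarchy with $L_i=1$ and fanout $n$. For a spine crossed with such attributes, a choice of levels is a geolevel together with a query group.
\end{example}

For $d$ regular hierarchies, a \textit{table} is a vector $j\in\prod_i\{0,\dots,L_i\}$, and $N$ denotes the number of tables. The queries of table $j$ are the indicators of the products of one class from each level $j_i$. They partition the cells into sets of a common size $s_j$, and
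\begin{equation}\label{decay}
s_j/s_t\le 2^{-|j-t|}\qquad\text{for }t\le j.
\end{equation}
A \textit{table allocation} gives all queries of table $j$ the same budget $\theta_j\ge0$, where $\sum_j\theta_j=1$. In the notation of \cite{spine}, these are the budgets $\beta_l\alpha_{i,l}$. The following decomposition is standard; see \cite{hdmm,xiao} for the case of marginals.

\begin{lemma}\label{spectral}
There are nonzero, mutually orthogonal projections $P_t$, one for each table and summing to the identity, such that for all table budgets $\theta\ge0$,
$$M(\theta)=\sum_t\lambda_t(\theta)P_t,\qquad \lambda_t(\theta):=\sum_{j\ge t}s_j\theta_j^2 .$$
In particular, $v_\theta(\bw)=\sum_t\|P_t\bw\|^2/\lambda_t(\theta)$.
\end{lemma}

\begin{proof}
Let $E_{i,l}$ be the orthogonal projection that averages within the classes of level $l$ of hierarchy $i$, and let $E_{i,-1}=0$. The ranges of these projections increase strictly with $l$. Put $P_t=\bigotimes_i(E_{i,t_i}-E_{i,t_i-1})$. The sum of $\bu\bu^\top$ over the queries of table $j$ is $s_j\bigotimes_iE_{i,j_i}=s_j\sum_{t\le j}P_t$. Multiply by $\theta_j^2$ and sum over $j$.
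\end{proof}

\section{Bypassing Individual Query Groups}\label{bypass}

The rule in this section does not require regularity. Let $G_\emptyset$ be a group of nonzero counting queries with disjoint supports, indexed by
$$\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}\times Y,$$
where each $n_i\ge2$ and $Y$ is a nonempty finite set. For $J\subseteq\{1,\dots,d\}$, let $G_J$ be the group obtained by summing out the indices in $J$.

For example, on any spine, $G_\emptyset$ can be one query group in the $n_1$ children of one geounit, with $n_2,\dots,n_d$ the sizes of some of its attributes. Then $G_{\{1\}}$ is that query group in the parent, and $G_{\{i\}}$ for $i\ge2$ is a coarser query group in the children. We abbreviate the subscripts $\{i\}$ and $\{i,k\}$ to $i$ and $ik$.

\begin{theorem}\label{rule}
Suppose that, for each $J$ with at most two elements, an allocation gives all queries in $G_J$ the same budget $\theta_J\ge0$. Choose $\tau>0$ with $\tau\ge\max_in_i\theta_i^2$, and replace these budgets by
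$$\theta'_\emptyset=\sqrt{\theta_\emptyset^2+\tau},\qquad \theta'_i=0,\qquad \theta'_{ik}=\sqrt{\theta_{ik}^2+\theta_i^2\theta_k^2/\tau}.$$
If $\sum_{|J|\le2}\theta'_J\le\sum_{|J|\le2}\theta_J$, then the new allocation dominates the old one. If the $\theta_J$ are equal and positive and $\max_in_i\le d^2+d+1$, then such a $\tau$ exists.
\end{theorem}

\begin{proof}
All the groups $G_J$ partition the same set of cells, so the assumed inequality ensures that the cost does not increase.

Let $\by$ be the vector of answers to $G_\emptyset$ on a real vector $\bx$. The map $\bx\mapsto\by$ is onto. Let $E_i$ be the projection that averages $\by$ over index $i$. The squared answers to $G_J$ sum to $\by^\top\big(\prod_{i\in J}n_iE_i\big)\by$. With $z_i=n_i\theta_i^2/\tau\in[0,1]$, this gives
$$\bx^\top\big(M(\theta')-M(\theta)\big)\bx=\tau\,\by^\top\Big(I-\sum_iz_iE_i+\sum_{i<k}z_iz_kE_iE_k\Big)\by .$$

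The $E_i$ commute. Consider the joint eigenspace on which $E_i=1$ exactly for $i\in K$, and let $\xi$ be the number of successes in independent trials with probabilities $z_i$, $i\in K$. On this eigenspace the matrix in parentheses has eigenvalue
$$\E\Big[1-\xi+\binom{\xi}{2}\Big]=\tfrac12\,\E\big[(\xi-1)(\xi-2)\big]\ge0 .$$
For $K=\emptyset$ the eigenvalue is one, and the eigenspace is nonzero because every $n_i\ge2$. This proves domination.

For the last claim, scale the budgets to one and take $\tau=d^2+d+1$. The required inequality is
$$\sqrt{1+\tau}+\binom d2\big(\sqrt{1+1/\tau}-1\big)\le d+1 .$$
For $d=1$ it is an equality, and for $d=2$ the left side is below $2.9$. For $d\ge3$, the first term is at most $d+\frac12+\frac7{8d+4}\le d+\frac34$, and the second is at most $d(d-1)/(4\tau)<\frac14$.
\end{proof}

\subsubsection*{Remark 1}
For $d=1$ and $\tau=n_1\theta_1^2>0$, the condition is $\theta_\emptyset\ge(n_1-1)\theta_1/2$, which is the condition in Theorem 2 of \cite{spine}. \qed

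\medskip
The next result shows that more elaborate table allocations cannot raise the threshold by much.

\begin{theorem}\label{converse}
If all fanouts of $d$ regular hierarchies are at least $b:=d^2+3d+3$, then no table allocation dominates the equal table allocation.
\end{theorem}

\begin{proof}
Multiply all budgets by $N$. Suppose that $\sum_j\theta_j\le N$ and that $\lambda_t(\theta)\ge\lambda_t(\mathbf 1)$ for every $t$. By Lemma \ref{spectral}, it suffices to show that $\theta=\mathbf 1$.

Let $e_j=(\theta_j^2-1)_+$. Dividing the inequality for $t$ by $s_t$ gives $1-\theta_t^2\le\sum_{j>t}b^{-|j-t|}e_j$. Hence
$$(1-\theta_t)_+\le\sum_{j>t}\min\big(1,b^{-|j-t|}e_j\big).$$
At most $C_r:=\binom{d+r-1}{r}$ tables $t\le j$ are at distance $r$ from $j$, so
\begin{equation}\label{charge}
\sum_t(1-\theta_t)_+\le\sum_jF(e_j),\qquad F(y):=\sum_{r\ge1}C_r\min(1,b^{-r}y).
\end{equation}

We claim that $F(y)<\sqrt{1+y}-1$ for $y>0$. Both sides vanish at zero, the right side is concave, and $F$ is affine between consecutive points of $0,b,b^2,\dots$ It is therefore enough to prove, for $m\ge1$, that
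$$\Phi_m:=1+F(b^m)=\sum_{r\ge0}C_r\min(1,b^{m-r})<b^{m/2}.$$
The ratio $C_{r+1}/C_r=(d+r)/(r+1)$ is at most $d$, and it is at most $(d+1)/2$ for $r\ge1$. Summing a geometric series gives
$$\Phi_1\le1+d+\frac{d(d+1)}{2b-d-1}<d+\frac32<\sqrt b .$$
Also, $\Phi_{m+1}\le1+d\,\Phi_m\le(d+1)\Phi_m$. The claim follows by induction.

If some $e_j$ were positive, the claim and (\ref{charge}) would give $\sum_t(1-\theta_t)_+<\sum_j(\theta_j-1)_+$, which contradicts $\sum_j\theta_j\le N$. So every $e_j$ is zero, and (\ref{charge}) gives $\theta=\mathbf 1$.
\end{proof}

\subsubsection*{Remark 2}
Let $d\ge2$ and let every fanout equal $d^2+d+1=(d-1)^2+3(d-1)+3$. Among table allocations, equal budgets are then undominated on the spine alone, and also on the other $d-1$ hierarchies alone. They are dominated on the product, by Theorem \ref{rule} with $G_\emptyset$ the finest table. Thus the geolevel and query group proportions cannot be checked separately. \qed

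\section{A Pareto Frontier of Table Allocations}\label{pareto}

In this section the $d$ hierarchies are regular, and all allocations, including the outcomes of lotteries, are table allocations. For an allocation $q$, define
$$a_t(q):=\sum_{j\ge t}\sqrt{s_j}\,q_j,\qquad v^\circ_q(\bw):=\sum_t\frac{\|P_t\bw\|^2}{a_t(q)^2}.$$
We call $v_q^\circ$ the \textit{ideal variance}. It is the formula of Lemma \ref{spectral} with each sum of squares replaced by the square of the sum, and it is convex in $q$.

Random budgets can imitate this replacement because $1/g^2$ has the stable law of index $1/2$, with $\E\exp(-y/g^2)=\exp(-\sqrt{2y})$ for $y\ge0$ \cite{feller}. Multiplying Laplace transforms shows that, for constants $c_j\ge0$,
\begin{equation}\label{stable}
\sum_j c_j^2/g_j^2\quad\text{has the same law as}\quad\Big(\sum_jc_j\Big)^2\Big/g^2 .
\end{equation}
The use of stable weights and of heavy-tailed random precisions is borrowed from streaming algorithms \cite{indyk,ako}.

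\begin{theorem}\label{frontier}
Consider table allocations on $d$ regular hierarchies with $N$ tables, and let $D=\min(3+\ln N,\;5+9d)$. Then we have the following.
\begin{enumerate}
\item For every lottery $\theta$, the allocation $q=\E\theta$ satisfies $\E\,v_\theta(\bw)\ge v_q^\circ(\bw)$ for all $\bw$.
\item For every allocation $q$, there is a lottery $\theta$ with $\E\,v_\theta(\bw)\le24D^2\,v_q^\circ(\bw)$ for all $\bw$.
\item For every allocation $q$, there is a deterministic allocation $\theta$ with $v_\theta(\bw)\le5d(D+1)^2\,v_q^\circ(\bw)$ for all $\bw$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{spectral}, it suffices to compare $1/\lambda_t$ with $1/a_t^2$ for each $t$. The first statement follows from $\lambda_t(\theta)\le a_t(\theta)^2$, the linearity of $a_t$, and Jensen's inequality.

For the other two statements, write $a_t=a_t(q)$. We first find a vector $\hat q\ge0$, a number $m$, and sets $\mathcal N_t\subseteq\{j:j\ge t\}$ of size at most $m$ such that
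\begin{equation}\label{local}
\sum_{j\in\mathcal N_t}\sqrt{s_j}\,\hat q_j\ge a_t\quad\text{for all }t,\qquad\big(1+\ln(4m)\big)\sum_j\hat q_j\le D .
\end{equation}
If $D=3+\ln N$, take $\hat q=q$, $m=N$, and $\mathcal N_t=\{j:j\ge t\}$. Otherwise take $m=64^d$ and
$$\mathcal N_t=\{j\ge t:|j-t|\le12d\},\qquad \hat q_t=q_t+\sum_{j\ge t,\ j\notin\mathcal N_t}\sqrt{s_j/s_t}\;q_j .$$
The first condition in (\ref{local}) holds because $t\in\mathcal N_t$. Summing over nonnegative integer vectors $k$, we have
$$\sum_k2^{-|k|/4}=(1-2^{-1/4})^{-d}\le8^d.$$
It follows that at most $2^{3d}8^d=m$ of these vectors have $|k|\le12d$, and that $\sum_{|k|>12d}2^{-|k|/2}\le2^{-3d}8^d=1$. By (\ref{decay}), $\sum_t\hat q_t\le2$. Finally, $2(1+\ln4+d\ln64)\le5+9d$, which proves (\ref{local}).

Now define the unnormalized budgets
$$\eta_j=\hat q_j\min\big(1/|g_j|,\;4m\big),\qquad Z=\sum_j\eta_j .$$
Since $\PP(1/|g|>y)\le\min(1,1/y)$, the minimum has expectation at most $1+\ln(4m)$. Hence $\E Z\le D$.

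Fix $t$ with $a_t>0$, and let $H$ be the set of $j\in\mathcal N_t$ with $\sqrt{s_j}\,\hat q_j\ge a_t/(4m)$. By (\ref{local}), $h:=\sum_{j\in H}\sqrt{s_j}\,\hat q_j\ge3a_t/4$. If $1/|g_j|\ge4m$ for some $j\in H$, then $\lambda_t(\eta)\ge a_t^2$. Otherwise, $\lambda_t(\eta)\ge S:=\sum_{j\in H}s_j\hat q_j^2/g_j^2$. Thus $\lambda_t(\eta)\ge\min(a_t^2,S)$ always holds, and $S$ has the law of $h^2/g^2$ by (\ref{stable}). Therefore
\begin{equation}\label{tail}
\PP\big(a_t^2/\lambda_t(\eta)>y\big)\le\PP\big(16g^2/9>y\big)\qquad\text{for }y\ge1 .
\end{equation}
In particular, $\E[a_t^2/\lambda_t(\eta)]\le1+16/9<3$.

For the second statement, condition on the event $Z\le2D$, which has probability at least $1/2$, and let $\theta=\eta/Z$. Since $1/\lambda_t(\theta)=Z^2/\lambda_t(\eta)$, this lottery satisfies
$$\E[1/\lambda_t(\theta)]\le(2D)^2\cdot2\cdot3/a_t^2=24D^2/a_t^2 .$$

For the third statement, return to the unconditioned $\eta$, and call $t$ deficient if $\lambda_t(\eta)<a_t^2/(5d)$. By (\ref{tail}) and the bound $\PP(g^2>y)\le e^{-y/2}$, this has probability at most $e^{-45d/32}\le4^{-d}$. Add $a_t/\sqrt{s_t}$ to $\eta_t$ for each deficient $t$, after which no table is deficient. By (\ref{decay}),
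$$\sum_t\frac{a_t}{\sqrt{s_t}}=\sum_jq_j\sum_{t\le j}\sqrt{s_j/s_t}\le(1-2^{-1/2})^{-d}<4^d .$$
The expected total budget is thus at most $D+1$. Choose an outcome whose total is at most $D+1$, and normalize it.
\end{proof}

For a nonzero workload matrix $W$, let $w_t=\|WP_t\|_F^2$. The optimal total squared error and its ideal counterpart are
$$V(W):=\min_\theta\sum_t\frac{w_t}{\lambda_t(\theta)},\qquad U(W):=\min_q\sum_t\frac{w_t}{a_t(q)^2}.$$
Every lottery has an outcome whose total error is at most the mean, so Theorem \ref{frontier} gives
$$U(W)\le V(W)\le24D^2\,U(W).$$

\subsubsection*{Remark 3}
The proof is constructive. One solves the convex program $U(W)$, which has $N$ variables, and then draws $\eta$ until $Z\le2D$. This takes at most two draws on average. Since Theorem \ref{frontier} bounds all queries at once, the same method comes within a factor $24D^2$ of the best lottery when the objective is the largest mean squared error in a workload. The constants have not been optimized, and we do not know whether the extra factor $d$ in the third statement is necessary. \qed

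\subsection{The Gap Between the Optimal and Ideal Errors}

Let $q$ be an allocation for which $u:=\sum_tw_t/a_t^2$ is finite, where $a_t=a_t(q)$. From now on, $t$ ranges only over tables with $w_t>0$. Define
$$p_t=\frac{w_t}{u\,a_t^2},\qquad R(t,j)=\begin{cases}\sqrt{s_j}/a_t&\text{if }t\le j,\\0&\text{otherwise.}\end{cases}$$
Then $p$ is a probability distribution and $\sum_jq_jR(t,j)=1$. The total error of budgets $\theta$ is
\begin{equation}\label{error}
u\sum_t\frac{p_t}{\Lambda_t(\theta)},\qquad\Lambda_t(\theta):=\sum_j\theta_j^2R(t,j)^2 .
\end{equation}
The next lemma shows that the gap is large when every table must serve values of $a_t$ of many different magnitudes.

\begin{lemma}\label{certificate}
The allocation $q$ attains $U(W)$ if and only if
\begin{equation}\label{kkt}
\sum_tp_tR(t,j)\le1\qquad\text{for all }j,
\end{equation}
and then equality holds whenever $q_j>0$. In this case, for every set $T$ of tables with $p(T)\ge3/4$,
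$$\frac{V(W)}{U(W)}\ge\frac1{32\mu^2},\qquad\mu:=\max_j\,\sup_{c\in\mathbb R}\,\sum_{t\in T}p_tR(t,j)\,e^{-|\ln a_t-c|}.$$
\end{lemma}

\begin{proof}
The derivative of the convex objective with respect to $q_j$ is $-2u\sum_tp_tR(t,j)$, and the $q$-weighted average of the sums in (\ref{kkt}) is one. The first assertion is therefore the first-order optimality condition on the simplex.

Let $\theta$ attain $V(W)$, and let $\gamma=V(W)/U(W)$. By (\ref{error}) and Markov's inequality, the tables $t\in T$ with $2\gamma\Lambda_t(\theta)\ge1$ have $p$-measure at least $1/4$. Put $z_{tj}=\sqrt{2\gamma}\,\theta_jR(t,j)$. Each such $t$ satisfies $\sum_j\min(1,z_{tj}^2)\ge1$.

For $z>0$ we have $\min(1,z^2)=ze^{-|\ln z|}$. When $z_{tj}>0$, we have $\ln z_{tj}=c_j-\ln a_t$ for a number $c_j$ that does not depend on $t$. Hence
$$\frac14\le\sum_j\sum_{t\in T}p_t\min(1,z_{tj}^2)\le\sqrt{2\gamma}\sum_j\theta_j\mu=\sqrt{2\gamma}\,\mu ,$$
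which is the stated bound.
\end{proof}

\begin{theorem}\label{tight}
For every $K\ge1$, there is a workload $W$ on $d=4K$ hierarchies, each with $L_i=1$ and fanout four, such that
$$V(W)\ge\frac{(K+1)^2}{512}\,U(W).$$
Consequently, the order $d^2$ in the second statement of Theorem \ref{frontier} cannot be improved.
\end{theorem}

\begin{proof}
Divide the hierarchies into $K$ groups of four, and view each group as the vertices of a $4$-cycle. A table $j$ is then a list of vertex sets $(J_1,\dots,J_K)$, and $\sqrt{s_j}=\prod_i2^{4-|J_i|}$. Let $q$ be uniform on the $4^K$ tables in which every $J_i$ is an edge. Each of these has $\sqrt{s_j}\,q_j=1$.

For $0\le k\le K$, let $T_k$ consist of the $4^K$ tables whose first $k$ sets are single vertices and whose other sets are edges. Every vertex lies on two edges, so $a_t=2^k$ for $t\in T_k$. Let $p$ be uniform on $T=\bigcup_kT_k$, and set $w_t=p_ta_t^2$, so that $u=1$. Stacking the matrices $\sqrt{w_t/\operatorname{rank}P_t}\;P_t$ gives a workload $W$ with these weights.

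Let $\ell(J)$ be the number of edges inside $J$. For every table $j$,
$$\sum_{t\in T_k}p_tR(t,j)=\frac1{K+1}\prod_{i\le k}|J_i|\,2^{1-|J_i|}\prod_{i>k}\ell(J_i)\,2^{2-|J_i|}\le\frac1{K+1}.$$
The inequality holds because $|J|\le2^{|J|-1}$, and because sets of two, three, and four vertices contain at most one, two, and four edges.

Summing over $k$ proves (\ref{kkt}). The same bound gives
$$\mu\le\frac1{K+1}\,\sup_c\sum_ke^{-|k\ln2-c|}\le\frac4{K+1},$$
and Lemma \ref{certificate} completes the proof.
\end{proof}

\subsection{Powers of a Workload}

We now take $d$ copies of one hierarchy and the workload $W^{\otimes d}$. In this case the logarithms of the useful budgets concentrate in a window of width about $\sqrt d$, and the lottery can be restricted accordingly. The construction resembles the Poisson sampling of Li and El Gamal \cite{leg}, and the resulting factor is analogous to the logarithmic redundancy in channel synthesis \cite{sw}.

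\begin{theorem}\label{powers}
Fix a regular hierarchy and a nonzero workload $W$ on it, and write $U=U(W)$. Then $U(W^{\otimes d})=U^d$. The optimal error among table allocations is
$$V(W^{\otimes d})=\begin{cases}U^d&\text{if }V(W)=U,\\ \Theta(d\,U^d)&\text{if }V(W)>U,\end{cases}$$
where the implied constants depend on the hierarchy and on $W$.
\end{theorem}

\begin{proof}
Let $q$ attain $U$, and use its $d$-fold product for $W^{\otimes d}$. We keep the same letters for the product. Each of $w$, $a$, $p$, and $R$ is a product over coordinates, so (\ref{kkt}) is preserved and $U(W^{\otimes d})=U^d$. If $V(W)=U$, the $d$-fold product of an allocation attaining $V(W)$ has error $U^d$. Assume from now on that $V(W)>U$.

\textit{Lower bound.} An allocation supported on one level has $\lambda_t=a_t^2$, so $q$ is positive at two levels $j_1<j_2$. At both of them, $\sqrt{s_j}\sum_{l\le j}p_l/a_l=1$ by Lemma \ref{certificate}. Since $s_{j_2}<s_{j_1}$, there are levels $l'\le j_1<l''\le j_2$ with $p_{l'},p_{l''}>0$. Since $q_{j_1}>0$, we have $a_{l'}>a_{l''}$.

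Let $\delta=p_{l''}/2$, and let $T$ be the set of tables with at least $\delta d$ coordinates equal to $l''$. For large $d$, the law of large numbers gives $p(T)\ge3/4$. A table $j$ contributes to $\mu$ only if it lies above some $t\in T$, and then $j_i\ge l''$ for at least $\delta d$ coordinates.

For such a $j$, the weights $p_tR(t,j)$ form a product measure of mass at most one. After normalizing it, $\ln a_t=\sum_i\ln a_{t_i}$ is a sum of independent variables. The $i$th factor of the measure is proportional to $p_l/a_l$ on $l\le j_i$. When $j_i\ge l''$, it gives both $l'$ and $l''$ probability at least some $\kappa>0$ that does not depend on $d$ or $j$.

For $\Delta>0$, let $Q(X)=\sup_c\PP(c\le X\le c+\Delta)$. The Kolmogorov--Rogozin inequality \cite{rogozin} states that independent real variables satisfy
$$Q\Big(\sum_iX_i\Big)\le C\Big(\sum_i\big(1-Q(X_i)\big)\Big)^{-1/2}$$
for an absolute constant $C$. With $\Delta=\frac12\ln(a_{l'}/a_{l''})$, it gives $Q(\ln a_t)\le C(\kappa\delta d)^{-1/2}$. Summing over intervals of length $\Delta$ on both sides of $c$ gives $\mu=O(d^{-1/2})$. Lemma \ref{certificate} then gives $V(W^{\otimes d})=\Omega(d\,U^d)$ for large $d$. For the remaining $d$, use $V(W^{\otimes d})\ge U^d$.

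\textit{Upper bound.} The weights $\nu(t,j)=p_tq_jR(t,j)$ form a product probability distribution. Under $\nu$, the variable $X(t,j)=-\ln R(t,j)$ is a sum of $d$ independent, identically distributed, bounded variables. Let $\bar X$ be its mean, and let $\varphi(y)=1/(1+y^2/d)$. Hoeffding's inequality implies that
\begin{equation}\label{moment}
\E_\nu\big[\varphi(X-\bar X)^{-4}\big]=O(1).
\end{equation}

For every table $j$ and integer $h$, draw independent indicators $B_{jh}$ with
$$\PP(B_{jh}=0)=\exp\big(-q_j\,\varphi(h-\bar X)\,e^{-h}\big).$$
Let $\eta_j=\sum_he^hB_{jh}$ and $Z=\sum_j\eta_j$. Then $\E Z\le\sum_h\varphi(h-\bar X)\le1+\pi\sqrt d$.

Fix $t$ and $y\ge1$. For each $j$ with $\nu(t,j)>0$, let $h_j=\lceil X(t,j)-\ln y\rceil$. If $B_{jh_j}=1$ for any such $j$, then $\Lambda_t(\eta)\ge y^{-2}$. We have $e^{-h_j}\ge yR(t,j)/e$. The difference $\xi=h_j-X(t,j)$ satisfies $|\xi|\le\max(1,\ln y)$, and hence $1+\xi^2\le3\sqrt y$. Therefore
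$$\varphi(h_j-\bar X)\ge\frac{\varphi(X(t,j)-\bar X)}{2(1+\xi^2)}\ge\frac{\varphi(X(t,j)-\bar X)}{6\sqrt y}.$$
Let $f_t=\E_\nu[\varphi(X-\bar X)\mid t]$. Since $\nu(j\mid t)=q_jR(t,j)$, independence gives
$$\PP\big(\Lambda_t(\eta)<y^{-2}\big)\le\exp\big(-f_t\sqrt y/(6e)\big).$$
Integrating this bound yields
$$\E\big[1/\Lambda_t(\eta)\big]\le1+\int_0^\infty2y\,e^{-f_t\sqrt y/(6e)}\,dy=1+24(6e/f_t)^4 .$$

By Jensen's inequality and (\ref{moment}), $\sum_tp_tf_t^{-4}=O(1)$. By Markov's inequality, there is an outcome in which $Z$ and $\sum_tp_t/\Lambda_t(\eta)$ are both at most three times their means. By (\ref{error}), the allocation $\eta/Z$ then has error $Z^2U^d\sum_tp_t/\Lambda_t(\eta)=O(d\,U^d)$.
\end{proof}

\subsubsection*{Remark 4}
The base $U$ is often explicit. Let $c_0=s_0^{-1/2}$ and $c_l=s_l^{-1/2}-s_{l-1}^{-1/2}$. On one hierarchy, the vectors $a(q)$ are exactly the nonnegative, nonincreasing vectors with $\sum_lc_la_l=1$. When $w_l/c_l$ is nonincreasing, H\"older's inequality therefore gives $U=\big(\sum_l(w_lc_l^2)^{1/3}\big)^3$.

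For example, let $W$ consist of the total and the $n\ge2$ cells of one attribute, so that $W^{\otimes d}$ contains all marginals. Here $w_0=n+1$, $w_1=n-1$, and $w_0/c_0>w_1/c_1$. The unique minimizer is positive at both levels, so it has $\lambda_0<a_0^2$, and thus $V(W)>U$. For fixed $n$, the best table allocation has total error $\Theta(d\,U^d)$ with
$$U=\Big((1+1/n)^{1/3}+(n-1)^{1/3}(1-n^{-1/2})^{2/3}\Big)^3 .$$
\qed

\section{Impact of Partial Bypassing: Summary Metrics}\label{metrics}

Consider a root with $b$ children and one attribute with $b$ categories, where each of the four tables has budget $1/4$. A full bypass removes both query groups at the root. The partial bypass of Theorem \ref{rule}, with $\tau=b/16$, removes the attribute marginal at the root and the totals in the children. We then rescale its two remaining budgets so that they sum to one.

By Lemma \ref{spectral}, the full bypass multiplies the variance of the root total by $(1+b)/4$. The partial bypass multiplies the variances of the root total, the root category counts, and the child totals by
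$$r_b=(1+b)(1+b^{-1/2})^2/16,$$
and it multiplies the variance of each detailed cell by $r_b(b^2+b-1)/b^3$. Table \ref{ratios} evaluates these formulas.

\begin{table}[h]
\caption{Variance after bypassing, relative to equal budgets.}\label{ratios}
\begin{tabular}{cccc}
 & Full bypass & \multicolumn{2}{c}{Partial bypass}\\ \cline{3-4}
Fanout $b$ & Root total & Totals and root categories & Detailed cells\\ \hline
4 & 1.25 & 0.703 & 0.209\\
5 & 1.50 & 0.785 & 0.182\\
6 & 1.75 & 0.868 & 0.165\\
7 & 2.00 & 0.949 & 0.152\\
8 & 2.25 & 1.031 & 0.143\\ \hline
\end{tabular}
\end{table}

For $4\le b\le7$, the rule of \cite{spine} keeps the root, since a full bypass would make the root total less accurate. In the same cases the partial bypass improves every nonzero linear query and lowers the variance of the detailed cells by between $79$ and $85$ percent. At $b=8$ it no longer improves the totals, in agreement with the threshold $d^2+d+1=7$.

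\end{document}
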